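# A short proof of the asymptotic optimality of Li's nearest neighbor discriminant procedure

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $X\in R^p$ is to be assigned to one of two groups $\Pi_1,\Pi_2$. Its group label $\theta$ equals $i$ with probability $q_i>0$, and given $\theta=i$ it has a Borel density $f_i$. The data are independent copies $Z^n=\{(X_1,\theta_1),\dots,(X_n,\theta_n)\}$ of $(X,\theta)$. Misclassifying a member of $\Pi_i$ costs $c_i>0$, and we put $\tilde q_i=c_iq_i$. A procedure $g:R^p\to\{1,2\}$ then has the expected cost of misclassification (ECM)

$$L(g)=\tilde q_1\int_{\{g=2\}}f_1(x)\,dx+\tilde q_2\int_{\{g=1\}}f_2(x)\,dx .$$

Let $D=\tilde q_1f_1-\tilde q_2f_2$. The Bayes procedure $\theta^*$ chooses 1 where $D\ge0$ and 2 elsewhere. Subtracting its ECM $R^*$ gives

$$L(g)-R^*=\int_{R^p}|D(x)|\,I\{g(x)\ne\theta^*(x)\}\,dx. \tag{1.1}$$

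Li [9] studied the procedure in which $f_i$ is estimated from the distance to the $k_i$-th nearest observation of $\Pi_i$. The main theorem of [9] says that its ECM tends to $R^*$ almost surely if $k_i/n\to0$, $k_i/\log n\to\infty$ and the $f_i$ are square integrable. The proof quotes the consistency theorems of Devroye and Wagner [6] and Zhao [13] for the density estimator, and the difficulty lies in Zhao's almost sure $L_2$ convergence.

The shortest alternative we know from the literature combines almost everywhere strong consistency of the estimator (Biau and Devroye [1, Chapter 3]) with the passage from densities to risks due to Glick [7] and Greblicki [8]. It does not need square integrability. It does need an analysis of the random nearest neighbor ball: one represents its probability by a uniform order statistic, proves a strong law for such statistics, and controls its radius on and off the support.

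Here we prove Li's theorem without first proving that any density estimator converges. At a given point it is enough to compare both weighted estimates with one number, the midpoint of $\tilde q_1f_1$ and $\tilde q_2f_2$. Each comparison is decided by a binomial count in a ball fixed in advance, so the analysis of the random ball disappears. One elementary inequality covers both groups, including points where a density vanishes.

The individual devices are classical. Nearest neighbor estimates are compared with counts in fixed balls by Moore and Yackel [12] and in [6]. The final integration is the argument of [7, 8]. For the majority vote nearest neighbor rule, which is a different procedure, differentiation of integrals is combined with exponential bounds by Devroye [4] and by Chaudhuri and Dasgupta [2].

## 2. Main Result

Let $n_i$ be the number of observations in $Z^n$ from $\Pi_i$, and let $k_i=k_{n_i}\le n_i$ be a positive integer depending only on $n$ and the labels. Denote by $|S|$ the volume of $S\subset R^p$.

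**Definition** (Loftsgaarden and Quesenberry [10]). Let $S_i(x)$ be the smallest closed ball centered at $x$ that contains at least $k_i$ of the observations from $\Pi_i$. The nearest neighbor estimator of $f_i$ is

$$f_{ni}(x)=\frac{k_i}{n_i|S_i(x)|}.$$

With $\tilde q_{ni}=c_in_i/n$, the procedure of [9] is

$$g_n(x)=\begin{cases}1&\text{if }\ \tilde q_{n1}f_{n1}(x)\ge\tilde q_{n2}f_{n2}(x),\\ 2&\text{otherwise.}\end{cases}$$

We read $1/0$ as $\infty$, and define $g_n$ arbitrarily until both groups have been observed. The ECM of $g_n$ given $Z^n$ is $L_n=L(g_n)$.

**THEOREM.** *Let $f_1,f_2$ be any densities. Assume that, almost surely, for $i=1,2$,*

$$k_i/n\longrightarrow0 \tag{2.1}$$

*and*

$$k_i/\log n_i\longrightarrow\infty. \tag{2.2}$$

*Then $L_n\to R^*$ a.s.*

This is the theorem of [9] without its hypothesis $\int f_i^2<\infty$. A separate remark after the proof shows that (2.2) can be weakened to $k_i\to\infty$.

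## 3. The Proof of Theorem

We need the differentiation theorem of real analysis and a form of Chernoff's bound [3], whose proof we include.

**LEMMA 3.1** (Lebesgue). *If $f$ is integrable on $R^p$, then for almost every $x$ the average of $f$ over a ball centered at $x$ tends to $f(x)$ as the radius tends to $0$.*

**LEMMA 3.2.** *Let $N=N(n)$ be binomial variables on a common probability space, and let $k=k(n)$ be positive numbers. Suppose that $k/\log n\to\infty$ and $EN/k\to\lambda$, where $0\le\lambda<\infty$ and $\lambda\neq1$. Then, almost surely, $(N-k)(\lambda-1)>0$ for all large $n$.*

*Proof.* Put $s=2/(1+\lambda)$. If $(N-k)(\lambda-1)\le0$, then $s^{N-k}\ge1$. Let $m,\pi$ be the parameters of $N$. By Markov's inequality and $u\le e^{u-1}$, this event has probability at most

$$s^{-k}\{1+(s-1)\pi\}^m\le\exp\{k(s^{-1}-1)+(s-1)EN\}
=\exp\Big\{-k\Big(\frac{(\lambda-1)^2}{2(\lambda+1)}+o(1)\Big)\Big\}.$$

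The right side is eventually below $n^{-2}$, so the Borel–Cantelli lemma applies. ∎

**Proof of the theorem.** We condition on the whole sequence of labels, chosen so that (2.1), (2.2) and $n_i/n\to q_i$ hold. Almost every sequence qualifies. The $X_j$ are now independent with densities $f_{\theta_j}$, the numbers $n_i,k_i$ are nonrandom, and $k_i/\log n\to\infty$.

Fix $x$ with $D(x)\ne0$ at which the conclusion of Lemma 3.1 holds for $f_1$ and $f_2$. Put

$$t=\tfrac12\{\tilde q_1f_1(x)+\tilde q_2f_2(x)\}>0,\qquad \lambda_i=\tilde q_if_i(x)/t .$$

Thus $\lambda_i>1$ for $i=\theta^*(x)$, and $\lambda_i<1$ for the other group. Let $B_i$ be the closed ball with center $x$ and volume $c_ik_i/(nt)$, and let $N_i$ count the observations from $\Pi_i$ in $B_i$. Since $\tilde q_{ni}f_{ni}(x)=t|B_i|/|S_i(x)|$, we have

$$\tilde q_{ni}f_{ni}(x)\ge t\iff N_i\ge k_i. \tag{3.1}$$

The variable $N_i$ is binomial. As $|B_i|\to0$ by (2.1), Lemma 3.1 gives

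$$\frac{EN_i}{k_i}=\frac{\tilde q_{ni}}{t}\cdot\frac1{|B_i|}\int_{B_i}f_i(y)\,dy\longrightarrow\lambda_i. \tag{3.2}$$

By Lemma 3.2, almost surely for all large $n$, we have $N_i>k_i$ for $i=\theta^*(x)$ and $N_i<k_i$ for the other group. By (3.1), this forces $g_n(x)=\theta^*(x)$.

Hence, for almost every $x$,

$$|D(x)|\,I\{g_n(x)\ne\theta^*(x)\}\longrightarrow0\qquad\text{a.s.}$$

The left side is jointly measurable in $x$ and the observations, because $|S_i(x)|$ is continuous in them. By Fubini's theorem, with probability one the convergence holds for almost every $x$. Since $|D|$ is integrable, dominated convergence in (1.1) gives $L_n\to R^*$ a.s. ∎

The proof of the theorem is complete. With one more tool, the same counts also remove the logarithm. The idea of applying a concentration inequality after passing to nonrandom balls is taken from the work of Devroye, Györfi, Krzyżak and Lugosi [5] on nearest neighbor regression.

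**Remark.** *For any densities $f_1,f_2$, if $k_i/n\to0$ and $k_i\to\infty$ a.s. for $i=1,2$, then $L_n\to R^*$ a.s.*

The tool is McDiarmid's inequality [11]: if $W$ is a measurable function of $n$ independent variables, and changing any one of them changes $W$ by at most $b$, then

$$P(W-EW\ge\eta)\le\exp\{-2\eta^2/(nb^2)\},\qquad\eta>0.$$

Condition on the labels as before, and regard $t,\lambda_i,B_i,N_i$ as functions of $x$. Note that (3.1) and (3.2) did not use (2.2). For $0<\varepsilon<1$ put

$$A=\{x:\ D(x)\ne0,\ \varepsilon\le t(x)\le1/\varepsilon\},\qquad
W_{ni}=\int_A\min\{|D|,\ 2t\,|N_i/k_i-\lambda_i|\}\,dx .$$

If $x\in A$ and $g_n(x)\ne\theta^*(x)$, then (3.1) shows that $|N_i/k_i-\lambda_i|\ge|1-\lambda_i|=|D|/(2t)$ for at least one $i$. So (1.1) yields

$$0\le L_n-R^*\le W_{n1}+W_{n2}+\int_{A^c}|D|\,dx. \tag{3.3}$$

By (3.2) and $\operatorname{var}N_i\le EN_i$, we have $E|N_i/k_i-\lambda_i|\to0$ for almost every $x\in A$. Thus $EW_{ni}\to0$ by dominated convergence.

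For any $y$, the set $\{x\in A:y\in B_i(x)\}$ lies in the ball about $y$ of volume $c_ik_i/(n\varepsilon)$. Moving one observation therefore alters the integrand of $W_{ni}$ only within two such balls, and there by at most $2/(\varepsilon k_i)$. McDiarmid's inequality with $b=4c_i/(n\varepsilon^2)$ gives

$$P(W_{ni}-EW_{ni}\ge\eta)\le\exp\{-n\eta^2\varepsilon^4/(8c_i^2)\},$$

so $W_{ni}\to0$ a.s. by the Borel–Cantelli lemma. Finally let $\varepsilon\downarrow0$ along a sequence. The sets $A$ increase to $\{D\ne0\}$, so the last term of (3.3) tends to $0$. This proves the remark.
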